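# Conditional Noise-Contrastive Estimation on Manifolds: Tempering and Dimension Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional noise-contrastive estimation (CNCE) fits an unnormalised model by telling data points from perturbed copies of them. Data on a lower-dimensional manifold are a main motivation for the method, but such data have no density in the ambient space, and its consistency theory does not cover them. We ask which distribution CNCE then learns, and answer this for the class of all $L$-Lipschitz log-models. For small Gaussian noise, CNCE learns a power $p^\beta$ of the density $p$ on the manifold. We determine $\beta$ for every codimension, every $L$ and a general class of losses. For the standard logistic loss, $\beta$ never exceeds $\log 2$, and for a steep model in codimension $c$ it equals $\eta(c)/(2\eta(c-1))$, where $\eta$ is the Dirichlet eta function. No fixed noise level removes the bias. The exponential loss does, and it is the only loss in the class that does so in two consecutive codimensions. If the data lie on two manifolds of different dimension, the logistic loss erases the lower-dimensional one, while the exponential loss halves its relative weight for each missing dimension. Hence no loss in the class is consistent in general, although maximum likelihood over the same models is.

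## 1. Introduction

We study the estimation of an unnormalised model $\phi=e^{f}$ on $\mathbb R^D$ from data that lie on a submanifold $\mathbb M$. No such model equals the data distribution, but a model that falls off steeply around $\mathbb M$ can approximate it arbitrarily well. An estimator then has two tasks: to locate $\mathbb M$, and to distribute the probability correctly along it.

Noise-contrastive estimation (Gutmann & Hyvärinen, 2012) avoids the partition function by classifying data against noise. In the conditional version of Ceylan & Gutmann (2018), each noise point is a perturbed data point. They identified the minimiser of the loss when the data have a density, and showed that small noise leads to score matching (Hyvärinen, 2005). From an experiment with a ring-shaped density, they concluded that CNCE has an advantage on manifold data. That ring has positive thickness and a uniform angle, so the experiment does not test the second task.

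Later work related CNCE to contrastive divergence (Yair & Michaeli, 2021; Olmin et al., 2024). Ryu et al. (2025) treated general convex losses and gave finite-sample bounds, and Yu et al. (2026) gave consistency and asymptotic error for a spatiotemporal extension. These guarantees assume a well-specified density. Schröder et al. (2023) and Yu et al. (2026) point out that Gaussian perturbations leave the manifold and so make poor contrasts. For other objectives, singular data have been studied for unconstrained likelihood (Loaiza-Ganem et al., 2022), for score learning (Li et al., 2025) and for energy matching (EMMA, 2026). To our knowledge, the distribution that CNCE targets on a manifold has not been identified.

We identify it under a Lipschitz constraint on $f$, the kind of constraint that spectral normalisation imposes on neural energy functions (Du & Mordatch, 2019). Perturbations that leave the manifold turn out to cause a bias, which persists with unlimited data and an arbitrarily large Lipschitz constant.

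Section 2 derives the tempering law for small noise. Section 3 treats any fixed noise level and finds the loss that removes the bias. Section 4 considers data of mixed dimension, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2. What CNCE estimates on a manifold

Let $\mathbb M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$ and codimension $c=D-d\ge1$. The data $x$ have a positive density $p\in C^2(\mathbb M)$ with respect to the volume of $\mathbb M$. The noise is $y=x+\varepsilon\xi$, with $\xi$ standard normal in $\mathbb R^D$. Up to a factor of two, the CNCE loss is

$$\mathcal J[f]=\mathbb E\,\ell\big(f(y)-f(x)\big),\tag{1}$$

with the logistic loss $\ell(u)=\log(1+e^u)$.

More generally, we call $\ell\in C^3(\mathbb R)$ *admissible* if $\ell',\ell''>0$ and, for some $a>0$, the function $\ell$ and its first three derivatives are bounded in absolute value by a multiple of $e^{au}$. The logistic loss and the exponential loss $\ell(u)=e^{u/2}$ are admissible. All losses below are assumed admissible.

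Some constraint on $f$ is needed, since otherwise data and noise can be separated perfectly. We minimise over the set $\mathcal F_L$ of all $L$-Lipschitz functions on $\mathbb R^D$, which contains no information about $\mathbb M$. For a continuous function $g$ on $\mathbb M$, define as in McShane (1934)

$$f_g(y)=\max_{z\in\mathbb M}\{g(z)-L|y-z|\}.\tag{2}$$

**Proposition (Target of estimation).** *The loss $\mathcal J$ has a minimiser $\hat f$ in $\mathcal F_L$, unique up to an additive constant, and $\hat f=f_g$ for $g=\hat f|_{\mathbb M}$. With any fixed number of noise samples per data point, minimisers of the sample loss converge to $\hat f$ as the sample size grows, almost surely and locally uniformly, up to constants.*

By (2), $e^{\hat f}$ is integrable. We call its normalised version the *fitted distribution*.

For $\lambda\in(0,\infty]$ and $n\ge1$, let

$$q_\lambda(t)=\ell'(-t)\,e^{-t^2/(2\lambda^2)},\qquad Q_0^\lambda(u)=q_\lambda(-u),\qquad Q_n^\lambda(u)=\int_0^\infty\frac{t^{n-1}}{(n-1)!}\,q_\lambda(t-u)\,dt .\tag{3}$$

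The derivative of $Q_n^\lambda$ is $Q_{n-1}^\lambda$. We write $Q_n$ for $Q_n^\infty$, and $\operatorname{osc}h$ for $\max_{\mathbb M}h-\min_{\mathbb M}h$.

**Theorem (Tempering).** *There are $\varepsilon_0>0$ and $C$, depending only on $\mathbb M$, $p$ and $\ell$, such that for all $\varepsilon\le\varepsilon_0$ and all $L>0$,*

$$\operatorname{osc}\big(\hat f-\beta_c(L\varepsilon)\log p\big)\le C\varepsilon,\qquad\text{where}\quad\beta_c(\lambda)=\frac{Q_c^\lambda(0)}{2\,Q_{c-1}^\lambda(0)} .\tag{4}$$

*The exponent $\beta_c(\lambda)$ is increasing in $\lambda$ and of order $\min(1,\lambda)$. If $\varepsilon\to0$, $L\to\infty$ and $L\varepsilon\to\lambda\in[0,\infty]$, the fitted distribution converges weakly to the distribution on $\mathbb M$ with density proportional to $p^{\beta_c(\lambda)}$, where $\beta_c(0)=0$.*

The proof is in Supplementary Material B. For the logistic loss, $Q_n(0)$ is the standard integral for $\eta(n)=1-2^{-n}+3^{-n}-\cdots$, and $Q_0(0)=\eta(0)=1/2$. Hence

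$$\beta_c(\infty)=\frac{\eta(c)}{2\,\eta(c-1)} .\tag{5}$$

| Codimension $c$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\beta_c(\infty)$ | $\log2\approx0.693$ | $\pi^2/(24\log2)\approx0.593$ | $0.548$ | $0.525$ | $0.513$ |

For $c\ge3$ we have $\eta(c)<1$ and $\eta(c-1)>3/4$, so that $\beta_c(\infty)<2/3$. The logistic exponent is therefore at most $\log2$ for every $c$ and $\lambda$. On a curve in the plane, for example, a density ratio of $100$ is learned as a ratio of at most about $24$. In the score matching regime $L\varepsilon\to0$, the limit is uniform on $\mathbb M$ whatever $p$ is.

The exponent has a simple explanation when $L\varepsilon$ is large. Suppose a noise point generated from $x$ lands at distance $t/L$ from $z\in\mathbb M$, and put $u=f(z)-f(x)$. Its weight in the gradient of (1) is $\ell'(u-t)$. Integrating over the $c$ normal directions turns $\ell'$ into $Q_c$, so the contributions of $x$ and $z$ cancel when

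$$p(x)\,Q_c(u)=p(z)\,Q_c(-u).$$

For $c=0$ and the logistic loss, the solution is $u=\log(p(z)/p(x))$, which is why CNCE is ordinarily consistent. For $c\ge1$ and small $u$, it is $\beta_c(\infty)$ times that value. The effect is related to the attenuation of logistic regression coefficients when a covariate is averaged out (Gail et al., 1984; Neuhaus & Jewell, 1993).

***The ring model*** shows that tempering is not peculiar to Lipschitz models. Let $\mathbb M$ be the unit sphere and let $p$ be non-uniform. Add an angular term to the ring model of Ceylan & Gutmann (2018),

$$f(y)=\beta\log p(y/|y|)-V(|y|),\qquad V(r)=\tfrac{\gamma}{2}(r-1)^2,$$

and fit $\beta$ with $\gamma>0$ fixed. Maximum likelihood gives $\beta=1$. For logistic CNCE, write $y=rz$ with $z\in\mathbb M$, and let $\Lambda=\log(p(z)/p(x))$. The noise density $n_r(x,z)$ in these coordinates is symmetric in $x$ and $z$, so

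$$\frac{d\mathcal J}{d\beta}=\int_0^\infty\!\!\iint_{\Lambda>0}n_r(x,z)\,p(x)\,\Lambda\left[\frac1{1+e^{V-\beta\Lambda}}-\frac{e^{\Lambda}}{1+e^{V+\beta\Lambda}}\right]dx\,dz\,dr .$$

For $V>0$, the bracket is negative at $\beta=1/2$ and positive at $\beta=1$. By convexity, the fitted $\beta$ lies strictly between $1/2$ and $1$, for every $\gamma$ and every $\varepsilon$.

## 3. Changing the noise level and the loss

We now fix an arbitrary $\varepsilon>0$ and let $L\to\infty$. We say that a loss *recovers* $p$ if the fitted distribution then converges weakly to the data distribution. Put $k(x,z)=e^{-|x-z|^2/(2\varepsilon^2)}$.

**Theorem (Fixed noise level).** *The equation*

$$\int_{\mathbb M}k(x,z)\Big[p(x)\,Q_c\big(g(z)-g(x)\big)-p(z)\,Q_c\big(g(x)-g(z)\big)\Big]dz=0\quad\text{for all }x\in\mathbb M\tag{6}$$

*has a solution $g_\varepsilon\in C^2(\mathbb M)$, unique up to a constant. We have $\operatorname{osc}(\hat f-g_\varepsilon)=O(1/L)$, and the fitted distribution converges weakly to the distribution on $\mathbb M$ with density proportional to $e^{g_\varepsilon}$. The logistic loss recovers $p$ if and only if $p$ is uniform.*

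Tuning the noise thus does not remove the bias. If $c$ is known and the noise is small, one can rescale the fitted model, because (4) gives

$$\operatorname{osc}\big(\hat f/\beta_c(L\varepsilon)-\log p\big)=O(\varepsilon+1/L).$$

A change of loss works without knowledge of $c$, and at any noise level.

**Theorem (Characterisation of the exponential loss).** *The loss $\ell(u)=e^{u/2}$ recovers every $p$ on every $\mathbb M$, for every $\varepsilon$. Conversely, suppose that for some $\varepsilon$ a loss recovers every $p$ on one manifold of codimension $c$ and on one of codimension $c+1$. Then it is a positive multiple of $e^{u/2}$.*

Both theorems are proved in Supplementary Material C. The exponential loss itself is known: it is the objective of minimum probability flow (Sohl-Dickstein et al., 2011), and it belongs to the family of Ryu et al. (2025). What distinguishes it here is that integration over the normal directions changes it only by a constant factor.

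## 4. Data of mixed dimension

That factor depends on the codimension, which matters when the data have parts of different dimension. Let $\mathbb M$ now be the disjoint union of two manifolds $\mathbb M_1$ and $\mathbb M_2$ as in Section 2, with codimensions $c_1<c_2$. The density $p$ is positive and $C^2$ on each. As before, $\varepsilon$ is fixed and $L\to\infty$.

**Theorem (Dimension bias).**

1. *For the logistic loss, the fitted probability of a fixed small neighbourhood of $\mathbb M_2$ is of exact order $(\log L)^{-c_2}$. In particular it tends to zero, whatever the share of the data on $\mathbb M_2$.*
2. *For the exponential loss, the fitted distribution converges weakly to the distribution with density $2^{-c_i}p/Z$ on $\mathbb M_i$, where $Z$ is a common normalising constant.*

Take $c_2=c_1+1$. A loss that recovers every density on $\mathbb M_1$ and on $\mathbb M_2$ separately must be exponential, and it then recovers no density on their union. So no admissible loss succeeds on all three supports.

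These failures come from the estimation principle and not from the model class.

**Proposition (Maximum likelihood).** *For one manifold or for the union of two, let $f$ maximise $\mathbb E f(x)-\log\int e^f$ over $\mathcal F_L$. As $L\to\infty$, the distribution proportional to $e^f$ converges weakly to the data distribution.*

The proofs are in Supplementary Material D.

## 5. Conclusions

Over steep Lipschitz models, CNCE locates a data manifold but misplaces the probability along it. With small noise it tempers the density by an explicit exponent, and on data of mixed dimension it favours the higher-dimensional part. The exponential loss removes the first bias and reduces the second to a known factor. No admissible loss removes both.

The results describe the large-sample optimum for data exactly on a manifold. They do not contradict consistency for well-specified densities of positive thickness, and they do not compare the variances of the different losses. The values (5) belong to the full Lipschitz class, and a particular architecture may have other exponents. It remains open how the bias disappears as the thickness of the data grows past $1/L$.

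## References

- Ceylan, C. and Gutmann, M. U. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- Du, Y. and Mordatch, I. Implicit generation and modeling with energy-based models. *NeurIPS*, 2019.
- EMMA: Energy matching on manifolds through ambient perturbations. arXiv:2612.17680, 2026.
- Evans, L. C. and Gangbo, W. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Memoirs of the AMS*, 1999.
- Gail, M. H., Wieand, S., and Piantadosi, S. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 1984.
- Gutmann, M. U. and Hyvärinen, A. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.
- Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- Li, X., Shen, Z., Hsieh, Y.-P., and He, N. When scores learn geometry: Rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
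- Loaiza-Ganem, G., Ross, B. L., Cresswell, J. C., and Caterini, A. L. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.
- McShane, E. J. Extension of range of functions. *Bulletin of the AMS*, 1934.
- Neuhaus, J. M. and Jewell, N. P. A geometric approach to assess bias due to omitted covariates in generalized linear models. *Biometrika*, 1993.
- Olmin, A., Lindqvist, J., Svensson, L., and Lindsten, F. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688, 2024.
- Ryu, J. J., Shah, A., and Wornell, G. W. A unified view on learning unnormalized distributions via noise-contrastive estimation. *ICML*, 2025.
- Schröder, T., Ou, Z., Lim, J. N., Li, Y., Vollmer, S. J., and Duncan, A. B. Energy discrepancies: A score-independent loss for energy-based models. arXiv:2307.06431, 2023.
- Sohl-Dickstein, J., Battaglino, P., and DeWeese, M. R. Minimum probability flow learning. *ICML*, 2011.
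- van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.
- Yair, O. and Michaeli, T. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021.
- Yu, H., OuYang, R., Kaushik, P., Klami, A., Gutmann, M. U., and Chehab, O. Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850, 2026.

# Supplementary Material

The constant $C$ may change from line to line. It and the constants in $O(\cdot)$ and $\asymp$ depend only on $\mathbb M$, $p$ and $\ell$, and in Sections C and D also on $\varepsilon$. We put

$$\omega_c=\int_{\mathbb R^c}e^{-|v|}\,dv=(c-1)!\,|S^{c-1}|,\qquad |S^0|=2 .$$

## A Existence of the minimiser and a flux inequality

In this section $\mathbb M$ is one manifold or the union of two.

*Proof of **Target of estimation**.* The functions in $\mathcal F_L$ that vanish at a given point form a compact metric space under locally uniform convergence. The integrand of (1) is continuous in $f$ and has the integrable envelope $Ce^{aL\varepsilon|\xi|}$. Hence $\mathcal J$ is continuous and has a minimiser.

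If $f_1$ and $f_2$ are minimisers, strict convexity gives $(f_1-f_2)(y)=(f_1-f_2)(x)$ almost surely. The noise has full support, so $f_1-f_2$ is constant.

For $g=\hat f|_{\mathbb M}$, we have $f_g\in\mathcal F_L$ and $f_g\le\hat f$, with equality on $\mathbb M$. Since $\ell$ is increasing, $f_g$ is also a minimiser, and so $f_g=\hat f$.

Finally, a class that is continuously indexed by a compact metric space and has an integrable envelope obeys the uniform strong law (van der Vaart, 1998, Example 19.8). Every limit point of sample minimisers therefore minimises $\mathcal J$. ∎

Each theorem is proved by choosing a candidate $g$ and bounding $h=\hat f-g$ on $\mathbb M$. This is enough, because (2) gives

$$\min_{\mathbb M}h\le\hat f-f_g\le\max_{\mathbb M}h\quad\text{on }\mathbb R^D.\tag{A1}$$

We use coordinates along the lines of steepest descent of $f_g$, known in optimal transport as transport rays (Evans & Gangbo, 1999). Call $g\in C^2(\mathbb M)$ *$\delta$-flat* if the oscillation, gradient and Hessian of $\psi=g/L$ are bounded by $\delta$. For $z\in\mathbb M$, a unit normal $\nu$ at $z$, and $r>0$, put

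$$y=z+r\theta,\qquad\theta=-\nabla\psi(z)+\sqrt{1-|\nabla\psi(z)|^2}\;\nu .\tag{A2}$$

Let $\Omega$ be the set of $(z,\nu,r)$ for which $z$ is the unique maximiser in (2) at this $y$. We denote that maximiser by $T(y)$. Below, $c$ is the codimension at $z$, and for $x\in\mathbb M$ we write

$$w=x-z,\qquad u=g(z)-g(x).$$

**Lemma 1.** *There are $\delta_0,r_0>0$, depending only on $\mathbb M$, such that the following hold for $\delta$-flat $g$ with $\delta\le\delta_0$.*

*(a) We have $f_g=g$ on $\mathbb M$. The map (A2) is a bijection from $\Omega$ onto almost all of $\mathbb R^D$, and $\Omega$ contains every triple with $r\le r_0$.*

*(b) For all $x\in\mathbb M$,*

$$|y-x|^2=(r-u/L)^2+|w|^2-2r\,\nu\cdot w+O\big((r^2+\delta^2)|w|^2\big).$$

*On $\Omega$, also $|y-x|^2\ge(r^2+|w|^2)/25$.*

*(c) We have $dy=j\,r^{c-1}dr\,d\nu\,dz$ with $j\le C(1+r)^D$. For $r\le r_0$,*

$$j=1+r\,\nu\cdot\zeta(z)+O(r^2+\delta^2)\ge1/2,$$

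*where $\zeta$ is a bounded vector field.*

*Proof.* Taylor expansion in local graph coordinates gives, for small $|w|$,

$$|u|/L\le C\delta|w|,\qquad|u/L+\nabla\psi(z)\cdot w|\le C\delta|w|^2,\qquad|\nu\cdot w|\le C|w|^2 .$$

These bounds are immediate when $|w|$ is bounded below. Choose $\delta_0$ so that $\psi$ is $\frac12$-Lipschitz for the Euclidean distance. Then $f_g=g$ on $\mathbb M$.

The three bounds give $\theta\cdot w=u/L+\nu\cdot w+O(\delta|w|^2)$. Inserting this in $|y-x|^2=r^2-2r\,\theta\cdot w+|w|^2$ proves the expansion in (b). For $r\le r_0$ and small $r_0,\delta_0$, the expansion implies $|y-x|>r-u/L$ whenever $x\ne z$. This says that $z$ is the unique maximiser.

By Rademacher's theorem, $f_g$ is differentiable at almost every $y\notin\mathbb M$. At such a point, every maximiser $z$ satisfies $(y-z)/|y-z|=-\nabla f_g(y)/L$. Two maximisers thus lie on one ray from $y$ and satisfy $|\psi(z)-\psi(z')|=|z-z'|$, so they coincide. Stationarity in $z$ shows that the tangential part of $(y-z)/|y-z|$ is $-\nabla\psi(z)$, which is (A2). This proves (a).

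On $\Omega$ we have $r\le|y-x|+|w|/2$ and $|w|\le|y-x|+r$. Hence $r\le3|y-x|$ and $|w|\le4|y-x|$, which completes (b).

For (c), express $\nu$ in a local orthonormal normal frame and differentiate (A2), dividing the $c-1$ angular derivatives by $r$. In tangential and normal blocks, the derivative is

$$\begin{pmatrix}I+rS_\nu+O(r\delta)&O(\delta)\\O(r)&\sqrt{1-|\nabla\psi|^2}\,I\end{pmatrix}.$$

Here $S_\nu$ is the shape operator up to sign, and is linear in $\nu$. Define $\zeta$ by $\nu\cdot\zeta=\operatorname{tr}S_\nu$. Taking the determinant and applying the area formula proves (c). ∎

On $\Omega$ we have $f_g(y)=g(z)-Lr$. For $L\ge1$, the image of $e^{f_g}dy$ under $T$ therefore has density

$$\omega_cL^{-c}e^{g(z)}\big(1+O(1/L+\delta)\big).\tag{A3}$$

The share of this mass with $r$ above any fixed positive number is exponentially small in $L$. Thus (A1) and (A3) turn bounds on $\operatorname{osc}h$ into the stated conclusions about the fitted distribution.

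Next we read the gradient of (1) as a flux between points, as in the Markov chain view of CNCE (Olmin et al., 2024). For $s\ge0$, define the flux from $x$ to $z$ by

$$K_s(x,z)=p(x)\iint\ell'(u+s-Lr)\;e^{-|y-x|^2/(2\varepsilon^2)}\,j\,\mathbf 1_\Omega\;r^{c-1}dr\,d\nu .\tag{A4}$$

Let $K_s^-$ be the same integral with $s$ replaced by $-(s-2Lr)_+$. Then $K_s^-\le K_0\le K_s$, and $K_s$ is increasing in $s$.

**Lemma 2.** *Let $g$ be as in Lemma 1, let $h=\hat f-g$ on $\mathbb M$, and let $A=\{h>t\}$ for some $t\in\mathbb R$. With $s=h(z)-h(x)$,*

$$\int_{x\notin A}\int_{z\in A}\big[K_s(x,z)-K_s^-(z,x)\big]\,dz\,dx\le0 .\tag{A5}$$

*Proof.* Let $H=\hat f-f_g$, which equals $h$ on $\mathbb M$, and let $\chi_n(v)=\min\{1,n(v-t)_+\}$. For $0<\alpha\le1/n$, the increment of $\hat f-\alpha\chi_n(H)$ between any two points is a convex combination of the increments of $\hat f$ and $f_g$. This function therefore lies in $\mathcal F_L$, and the derivative of its loss at $\alpha=0$ is nonnegative. Letting $n\to\infty$, and writing $U=\hat f(y)-\hat f(x)$, we obtain

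$$\mathbb E\big[\ell'(U);\ h(x)\le t<H(y)\big]\le\mathbb E\big[\ell'(U);\ H(y)\le t<h(x)\big].\tag{A6}$$

Put $z=T(y)$. Since $f_g(y)=g(z)-Lr$ and $\hat f\in\mathcal F_L$,

$$h(z)\le H(y)\le h(z)+2Lr,\qquad U=u-Lr+H(y)-h(x).$$

The event on the left of (A6) contains $\{x\notin A,\ z\in A\}$, and there $U\ge u-Lr+h(z)-h(x)$. The event on the right is contained in $\{x\in A,\ z\notin A\}$, and on it

$$U\le u-Lr-\big(h(x)-h(z)-2Lr\big)_+ .$$

Insert these bounds, change variables by Lemma 1, and exchange the names $x$ and $z$ on the right. This gives (A5). ∎

## B Proof of the tempering theorem

*Proof of **Tempering**.* Put

$$\lambda=L\varepsilon,\qquad\tau=\min(1,\lambda),\qquad\rho=\tau/L=\min(1/L,\varepsilon),\qquad W=|w|/\varepsilon .$$

We show that $g=\beta_c(\lambda)\log p$ makes the flux nearly symmetric, and then that this forces $h$ to be nearly constant.

**Step 1: the exponent.** We have $q_\lambda(\tau v)=\ell'(-\tau v)\,e^{-(\tau/\lambda)^2v^2/2}$. Both $\tau$ and $\tau/\lambda$ are at most one, and one of them equals one. On any fixed half-line $v\ge-v_0$, this function and its first two derivatives in $v$ are therefore $O(e^{-v/C})$, uniformly in $\lambda$. On $[0,1]$ the function is at least $1/C$. Substituting $t=\tau v$ in (3) gives

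$$Q_n^\lambda(0)\asymp\tau^n\quad(0\le n\le c),\qquad|(Q_c^\lambda)''(u)|\le C\tau^{c-2}\quad(|u|\le v_0\tau).\tag{B1}$$

Thus $\beta_c(\lambda)\asymp\tau$. Together with dominated convergence, this shows that $\beta_c$ is continuous on $[0,\infty]$.

Monotonicity in $\lambda$ is clear for $c=1$. For $c\ge2$, the number $2(c-1)\beta_c(\lambda)$ is the mean of the density proportional to $t^{c-2}q_\lambda(t)$ on $(0,\infty)$. Raising $\lambda$ multiplies this density by an increasing function of $t$, and so raises its mean.

From now on $g=\beta_c(\lambda)\log p$. This function is $C\rho$-flat, so Lemmas 1 and 2 apply when $\varepsilon_0$ is small. Moreover,

$$|u|\le C\tau|w|,\qquad q_\lambda(Lr-u)\le Ce^{-r/(C\rho)}.$$

**Step 2: expansion of the flux.** For $r\le r_0$, Lemma 1(b) gives

$$\ell'(u-Lr)\,e^{-|y-x|^2/(2\varepsilon^2)}=q_\lambda(Lr-u)\,e^{-W^2/2+E},\qquad E=\frac{r\,\nu\cdot w}{\varepsilon^2}+O\big((r^2+\rho^2)W^2\big).$$

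After decreasing $r_0$ and $\varepsilon_0$, we have $|E|\le C(r+\rho)W^2\le W^2/4$. Using $|e^E-1-E|\le E^2e^{|E|}$ and Lemma 1(c),

$$e^{-W^2/2+E}\,j=e^{-W^2/2}\big[1+r\,\nu\cdot(w/\varepsilon^2+\zeta)\big]+O\big((r^2+\rho^2)e^{-W^2/8}\big).$$

The term that is linear in $\nu$ integrates to zero.

For $r>r_0$, the lower bound in Lemma 1(b) shows that the integrand of $K_0$, without the factor $r^{c-1}$, is at most

$$C(1+r)^De^{-aLr-r^2/(50\varepsilon^2)}e^{-W^2/50}\le Cr^2e^{-r/(C\rho)}e^{-W^2/50}.$$

The main term $q_\lambda(Lr-u)e^{-W^2/2}$ obeys the last bound as well. Integrating over all $r>0$ yields

$$K_0(x,z)=\omega_cL^{-c}\,p(x)\,e^{-W^2/2}\,Q_c^\lambda(u)+O\big(\rho^{c+2}e^{-W^2/50}\big).\tag{B2}$$

**Step 3: near symmetry.** Let $\Lambda=\log(p(z)/p(x))=O(|w|)$, so that $u=\beta_c(\lambda)\Lambda$. By (B1) and the definition of $\beta_c$,

$$p(x)Q_c^\lambda(u)=p(x)Q_c^\lambda(0)\big[1+\Lambda/2+O(|w|^2)\big]=Q_c^\lambda(0)\big[\sqrt{p(x)p(z)}+O(|w|^2)\big].$$

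The leading term is symmetric in $x$ and $z$, and $L^{-c}Q_c^\lambda(0)\asymp\rho^c$. Hence (B2) gives

$$|K_0(x,z)-K_0(z,x)|\le C\rho^c\varepsilon^2e^{-W^2/50}.$$

For $|w|\le\varepsilon$, we bound $K_s-K_0$ from below by keeping only $r\le\rho$ in (A4). In that range $u-Lr$ is bounded, $|y-x|\le2\varepsilon$ and $j\ge1/2$. Since $\ell''>0$,

$$K_s(x,z)-K_0(x,z)\ge\rho^c\min(s,1)/C .$$

Fix a level set $A=\{h>t\}$. Let $S_R$ be the set of pairs $x\notin A$, $z\in A$ at geodesic distance at most $R$, and let $|S_R|$ be its product volume. The last two bounds and Lemma 2 give

$$\iint_{S_\varepsilon}\min\{h(z)-h(x),1\}\le C\varepsilon^2\iint_{A^c\times A}e^{-W^2/50}.\tag{B3}$$

**Step 4: comparison of scales.** Put $P_R=R^{-d}|S_R|$. We claim that

$$P_R\le C(R/\varepsilon)P_\varepsilon\qquad(R\ge\varepsilon).\tag{B4}$$

To see this, let

$$\Phi(R)=\int_{\mathbb M}\int_{v\in T_x\mathbb M,\,|v|\le1}\big|\mathbf 1_A(\exp_x(Rv))-\mathbf 1_A(x)\big|\,dv\,dx .$$

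The geodesic flow preserves $dv\,dx$ by Liouville's theorem, so $\Phi$ is subadditive. The Jacobian of the exponential map is bounded above on vectors no longer than the diameter, and bounded below on short vectors. Therefore $P_R\le C\Phi(R)$ for all $R$, and $\Phi(\varepsilon)\le CP_\varepsilon$. With $n=\lceil R/\varepsilon\rceil$ we get $P_R\le2^dP_{n\varepsilon}\le Cn\Phi(\varepsilon)$, which proves (B4).

Geodesic and Euclidean distances on $\mathbb M$ are comparable. By (B4), the integral on the right of (B3) is thus at most

$$\sum_{n\ge1}e^{-(n-1)^2/C}|S_{n\varepsilon}|\le C|S_\varepsilon| .$$

By Markov's inequality there is $\Delta=C\varepsilon^2<1$ such that, for every level set,

$$\text{at most a quarter of }S_\varepsilon\text{ has }h(z)-h(x)>\Delta.\tag{B5}$$

**Step 5: iteration over level sets.** We finish with an argument of De Giorgi type. Shift $h$ to have median zero. For $t\ge0$, let $A=\{h>t\}$ and $V(t)=\operatorname{vol}A\le\frac12\operatorname{vol}\mathbb M$.

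Every geodesic ball of radius $R=\max\{\varepsilon,CV(t)^{1/d}\}$ has volume at least $2V(t)$, and at least $R^d/C$. At least half of each such ball lies outside $A$, so $P_R\ge V(t)/C$. By (B4),

$$P_\varepsilon\ge V(t)\min\{1,\varepsilon V(t)^{-1/d}\}/C .$$

By (B5), at least three quarters of $S_\varepsilon$ has $t<h(z)\le t+\Delta$. Balls of radius $\varepsilon$ have volume at most $C\varepsilon^d$, so $V(t)-V(t+\Delta)\ge P_\varepsilon/C$. For $v=V^{1/d}$, these two bounds give

$$v(t+\Delta)\le v(t)-\min\{v(t),\varepsilon\}/C .$$

After $O(1/\varepsilon)$ steps we reach a level $t_0=O(\Delta/\varepsilon)=O(\varepsilon)$ at which $V(t_0)$ is less than half the volume of every $\varepsilon$-ball.

Now take $A=\{h>t_0+\Delta\}$. For each $z\in A$, at least half of its $\varepsilon$-ball has $h\le t_0$. This contradicts (B5) unless $A$ is null, and hence empty. So $h\le C\varepsilon$. The same argument for sublevel sets, with the roles of $x$ and $z$ exchanged, gives $h\ge-C\varepsilon$.

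This proves (4). The weak convergence follows from (A1) and (A3). ∎

## C Proofs for a fixed noise level

For fixed $\varepsilon$, the kernel $k$ is bounded below on $\mathbb M\times\mathbb M$. By Lemma 1, the factor $e^{-|y-x|^2/(2\varepsilon^2)}j\mathbf 1_\Omega$ in (A4) is bounded above, is at least $1/C$ for $r\le r_0$, and equals $k(x,z)+O(r+\delta)$ for all $r$. Hence

$$K_s(x,z)=\omega_cL^{-c}\,p(x)\,k(x,z)\,Q_c(u+s)\,\big(1+O(1/L+\delta)\big),\tag{C1}$$

uniformly for $u+s$ in a bounded set. For the exponential loss, $e^{(u+s)/2}$ factors out of (A4), and (C1) holds uniformly for all $u$ and $s$.

**Lemma 3.** *Let $m$ be a finite measure, $h$ a measurable function and $s_0>0$. Suppose that for each $A=\{h>t\}$, at most a quarter of $A^c\times A$, measured by $m\otimes m$, has $h(z)-h(x)>s_0$. Then $h$ is almost everywhere within $s_0$ of its median.*

*Proof.* Let the median be zero. For $t=s_0$, at least half of $A^c$ has $h\le0$, so $A$ must be null. For $t<-s_0$, at least half of $A$ has $h\ge0$, so $A^c$ must be null. ∎

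*Proof of **Fixed noise level**.* The function $Q_c$ has a positive derivative and increases from $0$ to $\infty$.

**Existence.** Minimise

$$\iint p(x)\,k(x,z)\,Q_{c+1}\big(g(z)-g(x)\big)\,dx\,dz$$

over measurable $g$ with $0\le g\le b$. This is a continuous convex functional on a closed, bounded, convex subset of $L^2$, so a minimiser $g$ exists.

For $t\ge0$, the perturbations $g-\alpha\chi_n(g)$, with $\chi_n$ as in Lemma 2, are feasible. With $A=\{g>t\}$ and $s=g(z)-g(x)$, they give

$$\iint_{A^c\times A}p(x)\,k\,Q_c(s)\le\iint_{A^c\times A}p(z)\,k\,Q_c(-s)\le C\operatorname{vol}(A)\operatorname{vol}(A^c).$$

Markov's inequality and Lemma 3 now bound the essential oscillation of $g$ independently of $b$. For large $b$, we can therefore shift $g$ into $[1,b-1]$. All sufficiently small bounded perturbations are then feasible, and (6) holds for almost every $x$.

The function

$$\Psi(x,v)=\int k(x,z)\big[p(z)Q_c(v-g(z))-p(x)Q_c(g(z)-v)\big]\,dz$$

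is $C^2$, has $\partial_v\Psi>0$, and tends to $\pm\infty$ as $v\to\pm\infty$. By the implicit function theorem, its unique zero $g_\varepsilon(x)$ is $C^2$. It equals $g$ almost everywhere, and so solves (6) everywhere.

**Convergence and uniqueness.** Let $g$ be any $C^2$ solution of (6). It is $O(1/L)$-flat. Integrating (6) over a level set $A$ of $h=\hat f-g$ shows that the leading terms in (C1) of $K_0(x,z)$ and $K_0(z,x)$ have equal integrals over $A^c\times A$.

In (A5), use $K_s\ge K_{\min(s,1)}$ and $K_s^-\le K_0$. Since $Q_c'>0$, the mean of $\min(s,1)$ over $A^c\times A$ is $O(1/L)$. Markov's inequality and Lemma 3 give $\operatorname{osc}h=O(1/L)$. As this holds for every solution, any two solutions differ by a constant. Weak convergence follows from (A1) and (A3).

**The logistic loss.** By the above, a loss recovers $p$ exactly when $\log p$ solves (6). With $R(u)=Q_c(u)-e^uQ_c(-u)$, this means

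$$\int k(x,z)\,R\Big(\log\frac{p(z)}{p(x)}\Big)\,dz=0\quad\text{for all }x.\tag{C2}$$

For the logistic loss,

$$R(u)=\int_0^\infty\frac{t^{c-1}}{(c-1)!}\,\frac{(e^t-1)(1-e^{-u})}{(1+e^{t-u})(e^{-u}+e^t)}\,dt,$$

which has the sign of $u$. If $x$ maximises $p$, then (C2) forces $p$ to be constant. Conversely, a constant $p$ satisfies (C2). ∎

*Proof of **Characterisation of the exponential loss**.* For $\ell(u)=e^{u/2}$ we have $Q_c(u)=2^{c-1}e^{u/2}$. Thus $R=0$ and (C2) holds.

Conversely, suppose that (C2) holds for every $p$. Fix $x$ and $u$. Take $p\propto e^{u\varphi_n}$, where the smooth functions $0\le\varphi_n\le1$ vanish at $x$ and tend to one elsewhere. Dominated convergence gives $R(u)=0$. Hence $e^{-u/2}Q_c(u)$ is even.

For the same reason, $G(u)=e^{-u/2}Q_{c+1}(u)$ is even. Its derivative $G'=e^{-u/2}Q_c-G/2$ is then both odd and even, so $G$ is constant. Differentiating $Q_{c+1}\propto e^{u/2}$ a total of $c+1$ times gives $\ell'\propto e^{u/2}$. Since $\ell(-\infty)=0$, the claim follows. ∎

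## D Proofs for data of mixed dimension

All candidates $g$ in this section are $\delta$-flat with $\delta=C\log L/L$, and $L$ is large.

*Proof of **Dimension bias**.*

**The exponential loss.** On $\mathbb M_i$, put $g=\log p+c_i\log(L/2)-\log\omega_{c_i}$. With $m=pe^{-g/2}$, equation (C1) becomes

$$K_s(x,z)=\tfrac12\,e^{s/2}\,k(x,z)\,m(x)\,m(z)\,(1+O(\delta)).$$

By (A5), the mean of $s$ over $A^c\times A$, weighted by $m(x)m(z)$, is $O(\delta)$ for every level set. Markov's inequality and Lemma 3 give $\operatorname{osc}h=O(\delta)$. The density (A3) equals $2^{-c_i}p\,(1+O(\delta))$ on $\mathbb M_i$, which proves part 2.

**The logistic loss.** Put

$$\vartheta=L^{c_1-c_2}(\log L)^{c_2},\qquad b=-\log\vartheta\asymp\log L,$$

and let $g=0$ on $\mathbb M_1$ and $g=b$ on $\mathbb M_2$. By (A3), the ratio of the masses that $e^{f_g}$ assigns to $\mathbb M_2$ and $\mathbb M_1$ is of order $L^{c_1-c_2}e^b=(\log L)^{-c_2}$. By (A1), it suffices to prove $\operatorname{osc}h=O(1)$.

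For this loss, $Q_c(v)\asymp e^v$ when $v\le0$, and $Q_c(v)\asymp(1+v)^c$ when $v\ge0$. Fix $s_1>0$. For $0\le s\le s_1$ and all sufficiently large $L$,

$$K_s(x,z)\asymp L^{-c}Q_c(u+s),$$

with constants that do not depend on $s_1$. The upper bound follows from the boundedness noted before (C1). For the lower bound, keep only $Lr\le1+(u+s)_+$ in (A4), a range that lies within $r\le r_0$.

Let $F(x,z)=L^{c_1}[K_s(x,z)-K_s^-(z,x)]$, where $s=h(z)-h(x)\ge0$. For a constant $C_0$ independent of $s_1$, we obtain the following lower bounds on $F$.

| $x$ | $z$ | for all $s\ge0$ | for $s\ge s_1$ |
|---|---|---|---|
| $\mathbb M_1$ | $\mathbb M_1$ | $-C_0$ | $s_1/C_0-C_0$ |
| $\mathbb M_2$ | $\mathbb M_1$ | $-C_0\vartheta$ | $\vartheta\,(e^{s_1}/C_0-C_0)$ |
| $\mathbb M_1$ | $\mathbb M_2$ | $-C_0\vartheta$ | $\vartheta\,(1/C_0-C_0e^{-s_1/4})$ |
| $\mathbb M_2$ | $\mathbb M_2$ | $-C_0\vartheta(\log L)^{-c_2}$ | not needed |

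All entries but one use only $K_s^-\le K_0$ and the monotonicity of $K_s$. The last entry of the third row uses, inside $K_s^-(z,x)$, the bound

$$\ell'\big(-b-(s-2Lr)_+-Lr\big)\le e^{-b-s/4-Lr/2}.$$

Choose $s_1$ so that the last column is at least $C_0+2$ in the first row, and at least $\vartheta/(2C_0)$ in the next two. Shift $h$ to have median zero on $\mathbb M_1$.

First apply (A5) with $A=\{h>s_1\}$. At least half of $\mathbb M_1$ has $h\le0$. For each $z\in A\cap\mathbb M_1$, the integral of $F$ over $x\in\mathbb M_1\setminus A$ is therefore at least $\operatorname{vol}\mathbb M_1$. All pairs that involve $\mathbb M_2$ contribute at least $-C\vartheta$ in total. Hence $\operatorname{vol}(A\cap\mathbb M_1)=O(\vartheta)$. The level $-s_1$ is treated in the same way, with $x$ and $z$ exchanged. So the set

$$\mathbb G=\{x\in\mathbb M_1:|h(x)|\le s_1\}$$

contains all but $O(\vartheta)$ of the volume of $\mathbb M_1$.

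Next take $A=\{h>2s_1\}$. For $x\in\mathbb G$ and $z\in A$ we have $s\ge s_1$, and the table gives

$$\int_{A^c}F(x,z)\,dx\ge\begin{cases}\operatorname{vol}\mathbb G-O(\vartheta),&z\in A\cap\mathbb M_1,\\[2pt]\vartheta\operatorname{vol}\mathbb G/(2C_0)-o(\vartheta),&z\in A\cap\mathbb M_2.\end{cases}$$

Both bounds are positive for large $L$, so (A5) forces $A$ to be null. For $A=\{h>-2s_1\}$, the same bounds hold for $\int_AF(x,z)\,dz$ at each $x\notin A$, now by the first, second and fourth rows. So $A^c$ is null. By continuity $|h|\le2s_1$, which proves part 1. ∎

*Proof of **Maximum likelihood**.* A maximiser exists by the compactness in Section A and Fatou's lemma. Normalise it so that $\int e^f=1$, and let $P$ be the data distribution. Put $g=\log p+c\log L-\log\omega_c$, where $c$ is the local codimension, and let $H=f-f_g$.

The perturbations $f-\alpha\chi_n(H)$ of Lemma 2 give the first of the following inequalities, and taking complements gives the second:

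$$\int_{H>t}e^f\le P(H>t),\qquad\int_{H\le t}e^f\ge P(H\le t).$$

Let $A=\mathbb M\cap\{H>t\}$. As in Lemma 2, $H(y)\ge H(T(y))$. Hence $T^{-1}(A)\subset\{H>t\}$ and $\{H\le t\}\subset T^{-1}(A^c)$, up to null sets. By (A3),

$$e^t(1-C\delta)\,P(A)\le P(A),\qquad P(A^c)\le e^t(1+C\delta)\,P(A^c).$$

These hold for every $t$, so $|H|=O(\delta)$ on $\mathbb M$. It follows that $e^f\ge(1-C\delta)e^{f_g}$ almost everywhere. By (A3), the measure $e^{f_g}dy$ has total mass $1+O(\delta)$ and converges weakly to $P$. Since $\int e^f=1$, the measure $e^fdy$ has the same limit. ∎
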